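# Komlós–Major–Tusnády approximation for the empirical process of Gaussian sequences with short and long memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove the Komlós–Major–Tusnády inequality for $N$ jointly Gaussian standard normal variables whose covariance matrix has its eigenvalues in $[\lambda,\Lambda]$, $\lambda>0$. Outside an event of probability $e^{-z}$, the unnormalized empirical process lies within $C_\lambda\Lambda(\log N+z)$ of a Gaussian process with the same covariance. For stationary sequences with spectral density bounded away from zero, we find the exact order of the smallest expected distance in two cases. It is $\log N$ if the spectral density is also bounded above, and $N^{1-\alpha}L(N)$ if the covariances are $n^{-\alpha}L(n)$ with $0<\alpha<1$. Under the same spectral lower bound, a conditionally Gaussian approximation has error $O(\log N)$ whatever the memory. As an application, kernel density estimates for a smooth, piecewise monotone filter of a mixing sequence of this kind are coupled with those of an independent sample, away from the critical values of the filter. The couplings are constructed separately for each $N$.

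*Keywords:* Strong approximation; Empirical process; Long-range dependence; Kernel density estimator; Martingale embedding

*AMS classification:* Primary 60F17, 62G30; secondary 60G15, 62G07

## 1. Introduction

For independent data, much of the finer theory of density estimation follows from one coupling. Komlós et al. (1975) placed the centered counting process of $N$ iid observations within $O(\log N)$ of a rescaled Brownian bridge, with an exponential tail bound. Integration by parts, as in Bickel and Rosenblatt (1973), then replaces a kernel estimate by a Gaussian process at all points and bandwidths at once.

Now let $\{X_n\}$ be a stationary sequence of jointly Gaussian standard normal variables with covariances $r(n)$. One observes $Y_n=G(X_n)$ and forms

$$\hat f_{N,h}(y)=\frac1{Nh}\sum_{n=1}^N K\Big(\frac{y-Y_n}{h}\Big).$$

The usual model of long memory is

$$r(n)=n^{-\alpha}L(n),\qquad n\ge1,\quad 0<\alpha<1, \tag{1.1}$$

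with $L$ slowly varying and eventually positive. Put

$$M_N(x)=\sum_{n=1}^N\big(1\{X_n\le x\}-\Phi(x)\big),\qquad \Lambda_N=\sum_{|n|<N}|r(n)|. \tag{1.2}$$

Ho (1996) found the finite-dimensional limits of $\hat f_{N,h}$. Under his regularity conditions they are those of independent data whenever $h\Lambda_N\to0$, while wider bandwidths can give non-Gaussian limits. This suggests that dependence acts mainly on a smooth part of $M_N$, and that $\Lambda_N$ measures its effect. We establish both statements at the precision of Komlós, Major and Tusnády (KMT), assuming that the spectral density is bounded away from zero.

Theorem 1 is a KMT inequality for $M_N$. For a bounded spectral density it has exactly the form of the inequality for independent data, and it needs no mixing rate. Theorem 2 shows that the best expected error of Gaussian approximation is then of order $\log N$, whereas under (1.1) it is of order $\Lambda_N$. Theorem 3 restores the logarithmic error, for arbitrary memory, by conditioning. A corollary turns Ho's small-bandwidth limit theorem into a uniform, pathwise comparison with an iid sample.

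Earlier strong approximations for dependent empirical processes have polynomial errors. Berkes and Philipp (1977) and Berkes et al. (2009) obtained $N^{1/2}(\log N)^{-c}$. Dedecker et al. (2014) reached $N^{1/3}$ times a power of $\log N$ for absolutely regular sequences. These papers use one Kiefer process for all $N$, which we do not attempt. Even for fixed $N$, however, we know of no published logarithmic bound for a sequence as simple as a Gaussian AR(1) process. The KMT theory under dependence of Berkes et al. (2014) concerns partial sums. For Gaussian subordination, weak limits of the empirical process are due to Dehling and Taqqu (1989) and Csörgő and Mielniczuk (1996), and those of the density process to Csörgő and Mielniczuk (1995). Ho and Hsing (1996) and Wu (2003) gave expansions for linear processes.

Our proof splits off a white noise component of $X$ and reveals it by Brownian motion. At each instant the resulting martingale is coupled with a Gaussian one by transporting the sample within short intervals. The use of a martingale embedding for Gaussian coupling follows Eldan et al. (2020). The local step borrows from the Hellinger–Kantorovich distance (Liero et al., 2018) and from one-dimensional transport estimates (Bobkov and Ledoux, 2019). Proposition 2 is a coupling version of the second order Poincaré inequality of Chatterjee (2009). The lower bound under (1.1) uses the third cumulant, in the manner of Nourdin and Peccati (2009). The classical KMT theorem is not assumed; it is a special case.

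Section 2 states the results and Section 3 proves them.

## 2. Main theorems

We refer to the following conditions.

(C1) For some $\lambda>0$ and every $N$, the covariance matrix $\Sigma$ of $(X_1,\dots,X_N)$ satisfies $\Sigma\ge\lambda I$.

(C2) $G$ is continuously differentiable and has $d<\infty$ critical points.

(C3) $K$ is continuous, of bounded variation and compactly supported.

Condition (C1) holds if there is a spectral density bounded below by $\lambda/2\pi$. The bound $\Sigma\le\Lambda_NI$ always holds.

Throughout, $N\ge2$, $\varphi=\Phi'$, and $\|\cdot\|_\infty$ is the supremum over $x\in\mathbb R$. Existence statements allow the probability space to be enlarged. A *Gaussian analogue* of a centered random vector or process is a centered Gaussian one with the same covariance.

Expand $1\{X_1\le x\}-\Phi(x)=\sum_{j\ge1}\gamma_j(x)H_j(X_1)/\sqrt{j!}$ in Hermite polynomials, and put $s_{j,N}^2=\sum_{n,m\le N}(\Sigma_{nm})^j$. A Gaussian analogue of $M_N$ is

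$$\mathbb B_N(x)=\sum_{j\ge1}s_{j,N}\gamma_j(x)\zeta_j, \tag{2.1}$$

with iid standard normal $\zeta_j$. If $\lambda I\le\Sigma\le\Lambda I$, Schur's product theorem gives $\lambda N\le s_{j,N}^2\le\Lambda N$. Hence

$$\lambda N\operatorname{Var}\psi(X_1)\le\operatorname{Var}\sum_{n\le N}\psi(X_n)\le\Lambda N\operatorname{Var}\psi(X_1). \tag{2.2}$$

In particular $\mathbb B_N$ has a continuous version vanishing at $\pm\infty$, which we always use.

**Definition.** Random elements $W_1,\dots,W_N$ are *$p$-decoupled*, $p\ge1$, if $E\prod_n\phi_n(W_n)\le\prod_n\|\phi_n(W_n)\|_p$ for all measurable $\phi_n\ge0$.

Constants are $1$-decoupled. By Theorem 1 of Chen et al. (2015), the coordinates of a centered Gaussian vector with covariance $T$ are $p$-decoupled if $T\le p\operatorname{diag}(T_{11},\dots,T_{NN})$.

The theorems rest on two propositions, one for the rough part of $M_N$ and one for its smooth part.

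**Proposition 1.** *Let $W_1,\dots,W_N$ be $p$-decoupled real variables, measurable with respect to a $\sigma$-field $\mathcal F_0$. Let $Z$ be a standard normal vector independent of $\mathcal F_0$, let $\sigma>0$, and put*

$$R(x)=\sum_{n=1}^N\Big[1\{W_n+\sigma Z_n\le x\}-\Phi\Big(\frac{x-W_n}\sigma\Big)\Big].$$

*On any finite set of points $x$, $R$ has a Gaussian analogue $\tilde R$, independent of $\mathcal F_0$, such that at each of these points*

$$E\exp\big(c|R(x)-\tilde R(x)|/\sqrt p\big)\le N^C .$$

*The constants $c,C>0$ are absolute.*

**Proposition 2.** *Let $\xi^0,\xi^1$ be standard normal vectors, with $\xi^0$ measurable with respect to $\mathcal F_0$ and $\xi^1$ independent of $\mathcal F_0$. Let $F=F(\xi^0,\xi^1)\in\mathbb R^D$ be continuously differentiable and square integrable. Suppose that $\partial F/\partial\xi^1$ is a $\kappa$-Lipschitz function of $(\xi^0,\xi^1)$ in the Hilbert–Schmidt norm. Then $S=F-E[F\mid\xi^0]$ has a Gaussian analogue $\tilde S$, independent of $\mathcal F_0$, such that*

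$$E\exp\big(|\langle v,S-\tilde S\rangle|/(6\kappa)\big)\le2e^D\qquad\text{for all }|v|\le1 .$$

The vector $\xi^0$ may be absent, and the covariance of $S$ may be singular.

The first theorem does not require stationarity.

**Theorem 1.** *Let $(X_1,\dots,X_N)$ be a centered Gaussian vector with unit variances and $\lambda I\le\Sigma\le\Lambda I$, $\lambda>0$. There is a Gaussian analogue $\mathbb B_N$ of $M_N$ such that*

$$P\big(\|M_N-\mathbb B_N\|_\infty>C\Lambda(\log N+z)\big)\le e^{-z}\qquad\text{for all }z\ge0, \tag{2.3}$$

*where $C$ depends only on $\lambda$.*

**Remark 1.** For a stationary sequence with (C1) and $r(n)=O(n^{-3/2})$, one may replace $\mathbb B_N$ in (2.3) by $\sqrt N\,\mathbb B$, at the cost of a constant depending on $r$. Here $\mathbb B=\sum_js_j\gamma_j\zeta_j$, with $s_j^2=\sum_{n\in\mathbb Z}r(n)^j$, is the usual limit process. Indeed,

$$|s_{j,N}^2-Ns_j^2|\le\sum_n\min(|n|,N)|r(n)|\le C\sqrt N,$$

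so $|s_{j,N}-\sqrt Ns_j|\le C$. By (2.1), the increments of $\mathbb B_N-\sqrt N\,\mathbb B$ have variance at most $C|\Phi(x)-\Phi(y)|$. Its supremum therefore has Gaussian tails, uniformly in $N$.

Let $\Delta_N$ be the infimum of $E\|M_N-\mathbb B_N\|_\infty$ over all couplings of $M_N$ with its Gaussian analogue.

**Theorem 2.** *Let $\{X_n\}$ be stationary and satisfy* (C1).

Case (a): *If the spectral measure has a bounded density, then $\Delta_N\asymp\log N$.*

Case (b): *If* (1.1) *holds, then $\Delta_N\asymp\Lambda_N\asymp N^{1-\alpha}L(N)$. The lower bound holds with any continuous centered Gaussian process in place of $\mathbb B_N$.*

Thus no Gaussian process satisfies the KMT inequality under (1.1). A conditionally Gaussian one does. Under (C1) we can write

$$X=W+\sigma Z,\qquad\sigma^2=\lambda/2, \tag{2.4}$$

where $W$ is Gaussian and $Z$ is an independent standard normal vector.

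**Theorem 3.** *Let $X=W+\sigma Z$, where $\sigma>0$, $W$ is any random vector in $\mathbb R^N$, and $Z$ is an independent standard normal vector. Put $F_n(x)=\Phi((x-W_n)/\sigma)$. There are iid Brownian bridges $\beta_1,\dots,\beta_N$, independent of $W$, such that for all $z\ge0$*

$$P\Big(\sup_x\Big|\sum_{n=1}^N\big[1\{X_n\le x\}-F_n(x)-\beta_n(F_n(x))\big]\Big|>C(\log N+z)\ \Big|\ W\Big)\le e^{-z}. \tag{2.5}$$

*The constant $C$ is absolute.*

**Remark 2.** Assume (C2) and (C3), and put $\psi_{y,h}(x)=K((y-G(x))/h)$. Its total variation is at most $d+1$ times that of $K$, and

$$Nh\big(\hat f_{N,h}(y)-E\hat f_{N,h}(y)\big)=-\int M_N\,d\psi_{y,h}. \tag{2.6}$$

Under (C1), Theorem 3 therefore writes $\hat f_{N,h}(y)$ as $E[\hat f_{N,h}(y)\mid W]$, plus a conditionally centered Gaussian term, plus $O_P(\log N/(Nh))$. This holds simultaneously for all $h>0$ and all $y$, including the critical values of $G$.

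**Corollary.** *Let $\{X_n\}$ be stationary with $r(n)\to0$, and assume* (C1)–(C3). *Let $U$ be a compact interval in the interior of a compact interval $U'$, where $G^{-1}(U')$ is bounded and contains no critical point. There is $h_0>0$ and, for each $N$, an iid sample from the law of $Y_1$ whose kernel estimate $\hat f^*_{N,h}$ satisfies*

$$\sup_{y\in U,\ 1/N\le h\le h_0}\ \frac{|\hat f_{N,h}(y)-\hat f^*_{N,h}(y)|}{\sqrt{\Lambda_N/N}+(\log N)/(Nh)}=O_P(1).$$

*In particular, if $h\Lambda_N\to0$ and $Nh/\log^2N\to\infty$, then $\sqrt{Nh}\,\sup_U|\hat f_{N,h}-\hat f^*_{N,h}|\to0$ in probability.*

**Example.** A Gaussian ARMA sequence whose polynomials have no zeros on the unit circle satisfies (2.3) with $\Lambda$ bounded, and Remark 1 applies. For fractional Gaussian noise with Hurst index $H\in(1/2,1)$, Theorem 2 gives $\Delta_N\asymp N^{2H-1}$. This is $o(\sqrt N)$ precisely when $H<3/4$. The bound (2.5) holds for every such $H$.

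## 3. Proofs

The letters $c,C$ denote positive constants that may change between occurrences and never depend on $N$. We use the Gaussian Poincaré and concentration inequalities. In particular, a $\kappa$-Lipschitz function $\phi$ of a standard normal vector satisfies

$$\operatorname{Var}\phi\le\kappa^2,\qquad E\exp\big((\phi-E\phi)^2/(4\kappa^2)\big)\le\sqrt2. \tag{3.1}$$

We need three lemmas.

**Lemma 1.** *Let $(M_t)_{0\le t\le T}$ be a continuous $(\mathcal F_t)$-martingale in $\mathbb R^D$ with $M_0=0$. Let $a_t,b_t$ be progressively measurable linear maps from $\mathbb R^D$ into a separable Hilbert space. Suppose that $d\langle M\rangle_t=a_t^*a_t\,dt$, and that $b_t^*b_t$ is nonrandom and integrable. Then there is a centered Gaussian vector $\tilde M$ with covariance $\int_0^Tb_t^*b_t\,dt$, independent of $\mathcal F_0$, such that for all $v\in\mathbb R^D$ and $\theta>0$*

$$Ee^{\theta|\langle v,M_T-\tilde M\rangle|}\le2\Big[E\exp\Big(2\theta^2\int_0^T|a_tv-b_tv|^2dt\Big)\Big]^{1/2}.$$

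*Proof.* Let $A^+$ be the pseudo-inverse of $a^*a$, so that $P=aA^+a^*$ is the orthogonal projection onto the range of $a$. With a new independent Brownian motion $w$, define

$$d\tilde M_t=b^*aA^+\,dM_t+\big(b^*(I-P)b\big)^{1/2}dw_t,\qquad\tilde M_0=0 .$$

Then $d\langle\tilde M\rangle=b^*b\,dt$ and $d\langle\tilde M,M\rangle=b^*a\,dt$. By Lévy's characterization, $\tilde M_T$ is Gaussian and independent of $\mathcal F_0$.

The process $V=\langle v,M-\tilde M\rangle$ has bracket $\int|av-bv|^2dt$. Cauchy–Schwarz and the exponential supermartingale give $Ee^{\pm\theta V_T}\le(Ee^{2\theta^2\langle V\rangle_T})^{1/2}$. □

For finite measures $\hat\mu,\mu$ and an interval $J$, write $\chi(J)=\big(\sqrt{\hat\mu(J)}-\sqrt{\mu(J)}\big)^2$.

**Lemma 2.** *Let $\hat\mu,\mu$ be measures of masses $\hat m,m$ on an interval $I$ of length $\ell>0$. Suppose that $\mu$ has a positive density $\rho$ with $\rho(u)\le2\rho(v)$ for $u<v$. Let $\hat Q,Q$ be the quantile functions of the normalized measures, with $\hat Q=Q$ if $\hat m=0$. Put $I_z=I\cap(-\infty,z]$. For every continuously differentiable $g$,*

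$$\int_0^1\big(\sqrt{\hat m}\,g(\hat Q)-\sqrt m\,g(Q)\big)^2ds\le C\Big(\sup_Ig^2+\ell^2\sup_Ig'^2\Big)\Big(\chi(I)+\frac1\ell\int_I\chi(I_z)\,dz\Big).$$

*Proof.* The left side is at most $2\chi(I)\sup g^2+2m\sup g'^2\int_0^1(\hat Q-Q)^2ds$, so we may assume $\hat m>0$. Let $\hat F,F$ be the normalized distribution functions.

For $u<v$ in $I$, put $\rho_*=\inf_{[u,v]}\rho$. Then $mF(u)\le2\ell\rho_*$ and $m(F(v)-F(u))\ge(v-u)\rho_*$. Consequently

$$(v-u)F(v)\le3\ell\,\big(F(v)-F(u)\big). \tag{3.2}$$

Next, $(\hat Q(s)-Q(s))^2=2\int|z-Q(s)|\,dz$, where $z$ runs between $Q(s)$ and $\hat Q(s)$. For these pairs $(z,s)$, the number $s$ lies between $F(z)$ and $\hat F(z)$. Thus (3.2) gives

$$|z-Q(s)|\le3\ell\,\frac{|s-F(z)|}{\max(s,F(z))}\le3\ell\,\frac{|\hat F(z)-F(z)|}{\max(\hat F(z),F(z))}.$$

By Fubini's theorem,

$$\int_0^1(\hat Q-Q)^2ds\le24\,\ell\int_I\big(\sqrt{\hat F}-\sqrt F\big)^2dz .$$

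Finally, the triangle inequality gives $\sqrt m\,\big|\sqrt{\hat F(z)}-\sqrt{F(z)}\big|\le\sqrt{\chi(I_z)}+\sqrt{\chi(I)}$. □

The next lemma replaces the chi-square estimate in the dyadic proof of Komlós et al. (1975).

**Lemma 3.** *Let $\eta_{n,k}$, $1\le n\le N$, $0\le k<\nu$, be indicator variables whose $N$ rows are $p$-decoupled. Suppose that*

$$E\eta_{n,k}\eta_{n,l}\le2^{1+k-l}E\eta_{n,k}\qquad(k<l).$$

*Put $\hat m_k=\sum_n\eta_{n,k}$, $m_k=E\hat m_k$ and $\chi_k=(\sqrt{\hat m_k}-\sqrt{m_k})^2$. Then, with absolute constants,*

$$E\exp\Big(\frac cp\sum_k\chi_k\Big)\le C^\nu .$$

*Proof.* Fix a row and drop the index $n$. Let $\pi_k=E\eta_k$, $|u_k|\le1/4$ and $w_k=e^{u_k}-1$. Expand $\prod_k(1+w_k\eta_k)$ and group the terms by their first and last index. This gives

$$Ee^{\sum u_k\eta_k}\le1+\sum_kw_k\pi_k+\sum_{k<l}|w_kw_l|\,e^{(l-k)/4}E\eta_k\eta_l .$$

Since also $E\eta_k\eta_l\le\pi_l$, we have $E\eta_k\eta_l\le2^{(1+k-l)/2}\sqrt{\pi_k\pi_l}$. As $e^{1/4}<\sqrt2$, the right side of the display is at most $\exp\sum_k(u_k+C_1u_k^2)\pi_k$, with $C_1$ absolute. Decoupling now yields

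$$E\exp\Big(\frac1p\sum_k\big[u_k(\hat m_k-m_k)-C_1u_k^2m_k\big]\Big)\le1. \tag{3.3}$$

Let $\iota_k$ be $\lfloor\sqrt{\chi_k/p}\rfloor$ multiplied by the sign of $\hat m_k-m_k$. Fix integers $j_k$, put $c_1=\min(1/4,1/(2C_1))$, and choose

$$u_k=\frac{c_1j_k\sqrt p}{\max(\sqrt{m_k},\,|j_k|\sqrt p)}\qquad(u_k=0\text{ if }j_k=0).$$

Note that $|\hat m_k-m_k|\ge\sqrt{\chi_k}\max(\sqrt{m_k},\sqrt{\chi_k})$. On $\{\iota_k=j_k\}$, the $k$th bracket in (3.3) is therefore at least $c_1pj_k^2/2$. By Markov's inequality,

$$P(\iota_k=j_k\text{ for all }k)\le\exp\Big(-\frac{c_1}2\sum_kj_k^2\Big).$$

Since $\chi_k/p\le2\iota_k^2+2$, summing over $(j_k)\in\mathbb Z^\nu$ proves the lemma with $c=c_1/8$. □

**Proof of Proposition 1.** By scaling, take $\sigma=1$. Write $Z_n=B_n(1)$, with iid Brownian motions $B_n$ independent of $\mathcal F_0$. Put

$$X_n(t)=W_n+B_n(t),\qquad\delta_t=\sqrt{1-t},\qquad g_{x,t}(w)=\delta_t^{-1}\varphi\big((x-w)/\delta_t\big).$$

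By Itô's formula, the martingale with terminal value $R(x)$ is

$$R_t(x)=-\sum_n\int_0^tg_{x,s}(X_n(s))\,dB_n(s).$$

Let $\hat\mu_t$ be the counting measure of the points $X_n(t)$, and let $\mu_t=E\hat\mu_t$. Then

$$d\langle R(x),R(y)\rangle_t=\Big(\int g_{x,t}\,g_{y,t}\,d\hat\mu_t\Big)dt. \tag{3.4}$$

Set $\nu=\lceil\log_2N\rceil$ and $T=1-4^{-\nu}$. We first couple $R_T$.

*Step 1: the coupling at time $t$.* For $0<t\le T$, divide the line into intervals of length $\sqrt t\,\delta_t$. The density $\rho_t$ of $\mu_t$ is a mixture of normal densities of variance $t$. If $a$ is the left end of one of the intervals, then $\rho_t(w)e^{(w-a)^2/(2t)}$ is a mixture of exponential functions of $w$, hence convex. On the interval it lies between $\rho_t$ and $e^{1/2}\rho_t$.

Cut each interval at the leftmost minimum of this convex function, and call the pieces of positive length *cells*. They are nonrandom. Lemma 2, or its mirror image, applies on each of them to $\hat\mu_t$ and $\mu_t$.

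Take the direct sum of copies of $L^2(0,1)$, one for each cell $I$. Define the images of the basis vector indexed by $x$ to be

$$a_t(x)=\big(\sqrt{\hat\mu_t(I)}\,g_{x,t}\circ\hat Q_I\big)_I,\qquad b_t(x)=\big(\sqrt{\mu_t(I)}\,g_{x,t}\circ Q_I\big)_I .$$

By (3.4), $a_t^*a_t$ is the density of the bracket of $R$, and $b_t^*b_t$ is its expectation. Lemma 1 therefore produces a Gaussian analogue $\tilde R_T$ of $R_T$, independent of $\mathcal F_0$.

*Step 2: the accumulated error.* Fix $x$, and let $\chi_t$ be $\chi$ for the pair $\hat\mu_t,\mu_t$. Lemma 2 gives

$$|a_t(x)-b_t(x)|^2\le C\sum_I\omega_t(I)\Big(\chi_t(I)+\frac1{|I|}\int_I\chi_t(I_z)\,dz\Big),$$

where $\omega_t(I)=\delta_t^{-2}\exp\big(-\operatorname{dist}(x,I)^2/(2\delta_t^2)\big)$. In the mirror case $I_z$ means $I\cap[z,\infty)$. Each of the original intervals contains at most two cells, so

$$\sum_I\omega_t(I)\le\frac C{(1-t)\sqrt t}.$$

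The integral of the right side over $T_k=(1-4^{-k},1-4^{-k-1}]$ is bounded uniformly in $k\ge0$. Hence

$$\int_0^T|a_t(x)-b_t(x)|^2dt\le C\sum_{k<\nu}\int\chi_t(J)\,\Pi_k(dt,dJ). \tag{3.5}$$

Here $\Pi_k$ is a nonrandom probability measure on pairs $(t,J)$, with $t\in T_k$ and $J$ an interval of length at most $2^{-k}$.

Choose any such pairs $(t_k,J_k)$, $k<\nu$, and put $\eta_{n,k}=1\{X_n(t_k)\in J_k\}$. The rows are $p$-decoupled, as one sees by first integrating out the $B_n$ and then using Jensen's inequality. If $l\ge k+2$, then $t_l-t_k\ge3\cdot4^{-k-2}$. Given the past up to $t_k$, the probability that $\eta_{n,l}=1$ is thus at most

$$\frac{2^{-l}}{\sqrt{2\pi(t_l-t_k)}}\le2^{k-l}.$$

For $l=k+1$ the hypothesis of Lemma 3 is trivial. So Lemma 3 applies to every choice of the pairs. Jensen's inequality for the product of the $\Pi_k$, together with (3.5), gives

$$E\exp\Big(\frac cp\int_0^T|a_t(x)-b_t(x)|^2dt\Big)\le C^\nu\le N^{C}.$$

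By Lemma 1, $E\exp(c|R_T(x)-\tilde R_T(x)|/\sqrt p)\le N^C$.

*Step 3: the remaining time.* Given $W$, the difference $R(x)-R_T(x)$ is a sum of the independent centered variables

$$1\{X_n(1)\le x\}-\Phi\big((x-X_n(T))/\delta_T\big),$$

each bounded by one. The conditional density of $X_n(T)$ is at most one, so each has conditional variance at most $C\delta_T\le C/N$. It follows that $Ee^{|R(x)-R_T(x)|}\le C$.

Add to $\tilde R_T$ an independent Gaussian analogue of $R-R_T$; its variances are bounded by $C$. Martingale increments are uncorrelated, so the sum is a Gaussian analogue of $R$. Hölder's inequality finishes the proof. □

**Proof of Proposition 2.** Write $\xi^1=B(1)$, with a Brownian motion $B$ independent of $\mathcal F_0$. By the Clark–Ocone formula,

$$S=\int_0^1J_t\,dB(t),\qquad J_t=E\big[\partial F/\partial\xi^1\mid\xi^0,B(t)\big].$$

The matrix $J_t$ is a $\kappa$-Lipschitz function of the standard normal vector $(\xi^0,B(t)/\sqrt t)$.

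The inequality of Araki and Yamagami (1981) states that $J\mapsto(JJ^*)^{1/2}$ is $\sqrt2$-Lipschitz in the Hilbert–Schmidt norm. Thus the $D\times D$ matrix $U_t=(J_tJ_t^*)^{1/2}$ is $\sqrt2\kappa$-Lipschitz. Put $\bar U_t=EU_t$ and $V_t=(E(U_t-\bar U_t)^2)^{1/2}$. Apply Lemma 1 with

$$a_tv=(U_tv,0),\qquad b_tv=(\bar U_tv,V_tv).$$

Since $b_t^*b_t=EU_t^2$, the lemma gives a Gaussian analogue of $S$.

For $|v|\le1$ we have $|a_tv-b_tv|^2=\phi^2+E\phi^2$, where $\phi=|(U_t-\bar U_t)v|$. Applying (3.1) to each of the $D$ coordinates of $U_tv$ gives $E\phi^2\le2\kappa^2D$. Also $\phi$ is $\sqrt2\kappa$-Lipschitz, and $\phi^2\le2(\phi-E\phi)^2+2E\phi^2$. By (3.1) again,

$$E\exp\big(|a_tv-b_tv|^2/(16\kappa^2)\big)\le\sqrt2\,e^{3D/8}\le e^D .$$

Jensen's inequality in $t$ and Lemma 1 with $\theta=1/(6\kappa)$ complete the proof. □

**Proof of Theorems 1 and 3.** *Reduction to a grid.* Let $\Psi$ be continuous and strictly increasing from $0$ to $N$. Define $x_i$ by $\Psi(x_i)=i$, with $x_0=-\infty$ and $x_N=\infty$. Let $M=\sum_n1\{X_n\le\cdot\}-\Psi$. Let $V$ be a continuous centered Gaussian process that vanishes at $\pm\infty$ and satisfies $E(V(x)-V(y))^2\le\Lambda|\Psi(x)-\Psi(y)|$. By monotonicity,

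$$\|M-V\|_\infty\le\max_{0<i<N}|M(x_i)-V(x_i)|+1+\max_{0\le i<N}O_i, \tag{3.6}$$

where $O_i$ is the oscillation of $V$ on $[x_i,x_{i+1}]$. Sudakov–Fernique comparison with Brownian motion and Gaussian concentration give

$$Ee^{O_i/\sqrt\Lambda}\le C. \tag{3.7}$$

A Gaussian vector with the law of $V$ on the grid can be extended to a copy of $V$ by sampling from the conditional law. It therefore suffices to couple on the grid.

*Theorem 3.* Fix $W=w$ and take $\Psi=\sum_nF_n$. The process $V=\sum_n\beta_n(F_n)$ is a Gaussian analogue of $R$, and it satisfies the increment bound with $\Lambda=1$. Apply Proposition 1 with $p=1$ on the grid. Then sample $(\beta_n)$ from its conditional law given that $V$ equals $\tilde R$ there.

Bound the exponential of each maximum in (3.6) by a sum. By (3.7) and Hölder's inequality, $E\exp(c\|R-V\|_\infty)\le N^C$, and Markov's inequality gives (2.5). Every step is measurable in $w$. The law of $(\beta_n)$ does not depend on $w$, so $(\beta_n)$ is independent of $W$.

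*Theorem 1.* We prove slightly more, for use in Theorem 2. Let $\Sigma_0\ge0$ and $\Lambda'\ge1$ satisfy

$$\lambda I\le\Sigma-\Sigma_0\le\Lambda'I .$$

Put $\sigma^2=\lambda/2\le1/2$ and $\Sigma_1=\Sigma-\Sigma_0-\sigma^2I$. With independent standard normal vectors $\xi^0,\xi^1,Z$, write

$$X=W+\sigma Z,\qquad W=\Sigma_0^{1/2}\xi^0+\Sigma_1^{1/2}\xi^1 .$$

Decompose $M_N=M^0+S+R$, where $M^0=E[M_N\mid\xi^0]$ and $M^0+S=E[M_N\mid\xi^0,\xi^1]$. The three terms are uncorrelated. Take $\Psi=N\Phi$, so that $x_i^2\le2\log N$ for $0<i<N$.

To treat $S$, use the unit vectors $e(u)=\big(e^{-u^2/2}u^j/\sqrt{j!}\big)_{j\ge0}$ of $\ell^2$. They satisfy $\langle e(u),e(s)\rangle=e^{-(u-s)^2/2}$, and hence $|e(u)-e(s)|\le|u-s|$. Put

$$F=-\frac1{\sqrt{2\pi}}\sum_n\int_0^{W_n/\sigma}e(s)\,ds .$$

Then $\sum_n\Phi(u-W_n/\sigma)=N\Phi(u)+\langle e(u),F\rangle$, so

$$S(x)=\big\langle e(x/\sigma),\,F-E[F\mid\xi^0]\big\rangle .$$

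Let $P_D$ be the projection onto the first $D=\lceil(4/\sigma^2+2)\log N\rceil$ coordinates. Up to the factor $-1/(\sigma\sqrt{2\pi})$, the derivative of $P_DF$ in $\xi^1$ is the matrix with columns $P_De(W_n/\sigma)$, multiplied on the right by $\Sigma_1^{1/2}$. The map $(\xi^0,\xi^1)\mapsto W$ has norm at most $\sqrt\Lambda$. Thus Proposition 2 applies to $P_DF$ with $\kappa=\sqrt{\Lambda\Lambda'}/\sigma^2$.

The omitted coordinates are negligible. For $u=x_i/\sigma$, the quantity $|(I-P_D)e(u)|^2$ is the probability that a Poisson variable of mean $u^2$ is at least $D$. It is at most $e^{(e-1)u^2-D}\le N^{-2}$. Since $\|\Sigma_1\|\le\operatorname{tr}\Sigma=N$, the function $\langle(I-P_D)e(u),F\rangle$ is $\sigma^{-1}$-Lipschitz in $\xi^1$. After conditional centering it obeys (3.1), and its Gaussian analogue has variance at most $\sigma^{-2}$.

Adjoin these Gaussian remainders, with the correct joint covariance, to the vector given by Proposition 2. We obtain a Gaussian analogue $\tilde S$ of $S$ on the grid, independent of $\xi^0$, with

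$$E\exp\big(c|S(x_i)-\tilde S(x_i)|/\sqrt{\Lambda\Lambda'}\big)\le N^C .$$

The $W_n$ have variance $1-\sigma^2\ge1/2$, so they are $2\Lambda$-decoupled. Nothing so far has used $Z$. Apply Proposition 1, with $\mathcal F_0$ generated by $\xi^0$, $\xi^1$ and all the variables already constructed. Then $\xi^0,\tilde S,\tilde R$ are independent, and

$$E\exp\Big(\frac c{\sqrt{\Lambda\Lambda'}}\max_i\big|(S+R-\tilde S-\tilde R)(x_i)\big|\Big)\le N^C, \tag{3.8}$$

with constants depending only on $\lambda$.

For $\Sigma_0=0$ and $\Lambda'=\Lambda$ we have $M^0=0$. Relations (3.6)–(3.8) then give $E\exp(c\|M_N-\mathbb B_N\|_\infty/\Lambda)\le N^C$, which implies (2.3). □

**Proof of Theorem 2.** *Case (a).* A bounded spectral density bounds $\|\Sigma\|$ uniformly in $N$, so the upper bound follows from Theorem 1.

For the lower bound, cut the line into $m=\lceil4N/(\lambda\log N)\rceil$ intervals of equal normal probability. The increments of $M_N$ over them are at least $-N/m$. Let $V$ be the largest decrease of $\mathbb B_N$ across one of these intervals. In any coupling,

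$$V\le N/m+2\|M_N-\mathbb B_N\|_\infty .$$

By (2.2), $\mathbb B_N$ has the law of $\sqrt{\lambda N}\,\beta(\Phi)$, with $\beta$ a Brownian bridge, plus an independent centered process. By Jensen's inequality,

$$EV\ge\sqrt{\lambda N/m}\;E\max_{i\le m}\zeta_i=\big(\lambda/\sqrt2+o(1)\big)\log N .$$

Since $N/m\le(\lambda/4)\log N$, it follows that $\Delta_N\ge c\log N$ for large $N$.

*Case (b), upper bound.* Write $\Lambda=\Lambda_N$. By Karamata's theorem, $\Lambda\asymp Nr(N)$. In the preceding construction take, for large $N$,

$$\Lambda'=\Lambda/\log^2N,\qquad\Sigma_0=(\Sigma-\Lambda'I)_+ .$$

By (3.8), the expected error on the grid due to $S+R$ is at most $C\sqrt{\Lambda\Lambda'}\log N=C\Lambda$. By (3.7), the other terms of (3.6) contribute $O(\sqrt\Lambda\log N)=o(\Lambda)$.

It remains to couple $M^0$ with a Gaussian analogue at expected cost $O(\Lambda)$. This coupling is made first and included in $\mathcal F_0$, so that it is independent of $\tilde S$ and $\tilde R$.

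Fix an integer $q>1/(1-\alpha)$ and let $q'=q/(q-1)$, so that $q'\alpha<1$. Young's convolution inequality and Karamata's theorem give

$$(\Sigma^q)_{nn}\le\Big(\sum_{|i|<N}|r(i)|^{q'}\Big)^{q-1}\le C\Lambda^q/N .$$

Since $\Sigma_0\le(\Lambda')^{1-q}\Sigma^q$ and $\Sigma_0\ge0$, every entry of $\Sigma_0$ is bounded in absolute value by

$$\varepsilon=C\Lambda(\log N)^{2q}/N=N^{-\alpha+o(1)} .$$

Now $M^0=\sum_{j\ge1}\gamma_jA_j$, where $|\gamma_j|\le1$ and $A_j=\sum_nE[H_j(X_n)\mid\xi^0]/\sqrt{j!}$. The $A_j$ are uncorrelated, and $EA_j^2=\sum_{n,m}((\Sigma_0)_{nm})^j\le N^2\varepsilon^j$. Hence

$$\sum_{j\ge3}\|A_j\|_2\le CN\varepsilon^{3/2}=o(\Lambda).$$

The terms with $j\ge3$ can therefore be replaced by independent Gaussian variables of the same variances, at cost $o(\Lambda)$.

Finally, $A_1$ is linear in $\xi^0$, and $A_2=(\langle\xi^0,\Sigma_0\xi^0\rangle-\operatorname{tr}\Sigma_0)/\sqrt2$. The derivative of $(A_1,A_2)$ in $\xi^0$ is $\sqrt2\Lambda$-Lipschitz. Proposition 2, with $D=2$ and no conditioning, couples this pair with its Gaussian analogue at expected cost $C\Lambda$.

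*Case (b), lower bound.* Put $s^2=N\Lambda$. Let $\psi$ be a sum of a polynomial and a function in $C_c^\infty$, and let $P_u$ be the Ornstein–Uhlenbeck semigroup. Define

$$\|\psi\|_*=\|\psi'(X_1)\|_4+\|\psi''(X_1)\|_4,\qquad T\psi=\int_0^\infty e^{-u}P_u\psi'\,du,$$

$$M[\psi]=\sum_n\big(\psi(X_n)-E\psi(X_n)\big),\qquad\Gamma(\psi_1,\psi_2)=\sum_{n,m}r(n-m)\,T\psi_1(X_n)\,\psi_2'(X_m).$$

Since $xT\psi-(T\psi)'=\psi-E\psi(X_1)$, Gaussian integration by parts gives, for smooth Lipschitz $\phi$,

$$E\big[M[\psi]\,\phi(M[\psi])\big]=E\big[\Gamma(\psi,\psi)\,\phi'(M[\psi])\big]. \tag{3.9}$$

The semigroup contracts $L^4$, so $\|T\psi\|_4\le\|\psi'\|_4$ and $\|(T\psi)'\|_4\le\|\psi''\|_4$. Each partial derivative of $\Gamma(\psi_1,\psi_2)$ thus has $L^2$ norm at most $\Lambda\|\psi_1\|_*\|\psi_2\|_*$. The Poincaré inequality $\operatorname{Var}g(X)\le\Lambda E|\nabla g(X)|^2$ then bounds the standard deviations:

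$$\operatorname{sd}\Gamma(\psi_1,\psi_2)\le\Lambda s\|\psi_1\|_*\|\psi_2\|_*,\qquad\operatorname{sd}M[\psi]\le s\|\psi\|_* . \tag{3.10}$$

Consequently the trilinear form $\tau(\psi_1,\psi_2,\psi_3)=\operatorname{Cov}(\Gamma(\psi_1,\psi_2),M[\psi_3])$ has norm at most $\Lambda s^2$.

For $\psi_0(x)=x+x^2$ we have $T\psi_0=1+x$. With $\mathbf 1=(1,\dots,1)$,

$$\tau(\psi_0,\psi_0,\psi_0)=3|\Sigma\mathbf 1|^2+4\operatorname{tr}\Sigma^3\ge3\langle\mathbf 1,\Sigma\mathbf 1\rangle^2/N\ge c\Lambda s^2,$$

because $\langle\mathbf 1,\Sigma\mathbf 1\rangle\sim N\Lambda/(2-\alpha)$. Approximating $\psi_0$ in $\|\cdot\|_*$, we find a fixed $\psi\in C_c^\infty$ with $\tau(\psi,\psi,\psi)\ge c\Lambda s^2$ for all large $N$.

Let $V=M[\psi]$ and $\Gamma=\Gamma(\psi,\psi)$. By (3.1) and (3.9), $\|V\|_6\le Cs$ and $E\Gamma=EV^2\le Cs^2$. By (3.10) and $|\sin u-u|\le|u|^3$,

$$\operatorname{Cov}(\Gamma,\sin\theta V)\ge c\Lambda s^2\theta-C\Lambda s^4\theta^3\ge\tfrac12c\Lambda s^2\theta$$

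for $0\le\theta\le\theta_0=c_0/s$, if the constant $c_0$ is small. For $y(\theta)=E\sin\theta V$, identity (3.9) gives

$$y'(\theta)=-\theta\,(E\Gamma)\,y(\theta)-\theta\operatorname{Cov}(\Gamma,\sin\theta V),\qquad y(0)=0 .$$

Solving this linear equation yields $y(\theta_0)\le-c\Lambda\theta_0$.

On the other hand, $V=-\int\psi'M_N\,dx$. For any continuous centered Gaussian process $\mathbb B$, the variable $\tilde V=-\int\psi'\mathbb B\,dx$ is symmetric, so $E\sin\theta_0\tilde V=0$. In every coupling, therefore,

$$c\Lambda\theta_0\le|y(\theta_0)|\le\theta_0\Big(\int|\psi'|\,dx\Big)E\|M_N-\mathbb B\|_\infty .$$

This proves the lower bound. □

**Proof of the Corollary.** Apply Theorem 3 to (2.4). Write $\beta_n(u)=w_n(u)-uw_n(1)$, with iid Brownian motions $w_n$ independent of $W$, and put $\rho=\sum_nF_n'$. Given $W$, the Gaussian process $\sum_nw_n(F_n(x))$ has independent increments and variance $\int_{-\infty}^x\rho$. It therefore equals $\int_{-\infty}^x\sqrt\rho\,dB$ for a two-sided Brownian motion $B$. Uniformly in $x$,

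$$M_N(x)=\int_{-\infty}^x\sqrt\rho\,dB+\int_{-\infty}^x\Big(\rho-N\varphi-\sum_nw_n(1)F_n'\Big)du+O_P(\log N).$$

Theorem 3 with $W=0$ and $\sigma=1$ lets us adjoin an iid normal sample $X_n^*$ whose process satisfies, with the same $B$,

$$M_N^*(x)=\int_{-\infty}^x\sqrt{N\varphi}\,dB-\Phi(x)\int_{\mathbb R}\sqrt{N\varphi}\,dB+O_P(\log N).$$

The required sample is $G(X_1^*),\dots,G(X_N^*)$.

Fix a compact interval $J\supset G^{-1}(U')$. Apply (2.2) to the standardized $W$, and use $\sup_Ju^2\le C\int_J(u^2+u'^2)$. This shows that $\rho-N\varphi$ is $O_P(\sqrt{N\Lambda_N})$ in $C^1(J)$. Likewise $\sum_nw_n(1)F_n'$ is uniformly $O_P(\sqrt N)$ on $J$. Since $\Lambda_N=o(N)$, the function $g=\sqrt\rho-\sqrt{N\varphi}$ is $O_P(\sqrt{\Lambda_N})$ in $C^1(J)$.

For $y\in U$ and $h\le h_0$, with $h_0$ small, $\psi_{y,h}$ vanishes outside at most $d+1$ subintervals of $J$, each of length at most $Ch$. Integration by parts on each of them and Lévy's modulus of continuity give

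$$\int\psi_{y,h}\,g\,dB=O_P\big(\sqrt{\Lambda_Nh\log N}\big),$$

uniformly in $y\in U$ and $1/N\le h\le h_0$. By (2.6), with the same uniformity,

$$Nh\,|\hat f_{N,h}(y)-\hat f^*_{N,h}(y)|\le O_P(1)\big(h\sqrt{N\Lambda_N}+\sqrt{\Lambda_Nh\log N}+\log N\big).$$

The middle term is at most $h\Lambda_N+\log N$, and $\Lambda_N\le2N$. The corollary follows. □

## References

H. Araki and S. Yamagami, An inequality for Hilbert–Schmidt norm, Comm. Math. Phys. 81 (1981) 89–96.

I. Berkes, S. Hörmann and J. Schauer, Asymptotic results for the empirical process of stationary sequences, Stochastic Process. Appl. 119 (2009) 1298–1324.

I. Berkes, W. Liu and W.B. Wu, Komlós–Major–Tusnády approximation under dependence, Ann. Probab. 42 (2014) 794–817.

I. Berkes and W. Philipp, An almost sure invariance principle for the empirical distribution function of mixing random variables, Z. Wahrsch. Verw. Gebiete 41 (1977) 115–137.

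P.J. Bickel and M. Rosenblatt, On some global measures of the deviations of density function estimates, Ann. Statist. 1 (1973) 1071–1095.

S. Bobkov and M. Ledoux, One-dimensional empirical measures, order statistics, and Kantorovich transport distances, Mem. Amer. Math. Soc. 261 (2019).

S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, Probab. Theory Related Fields 143 (2009) 1–40.

W.-K. Chen, N. Dafnis and G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, Adv. Math. 280 (2015) 643–689.

S. Csörgő and J. Mielniczuk, Density estimation under long-range dependence, Ann. Statist. 23 (1995) 990–999.

S. Csörgő and J. Mielniczuk, The empirical process of a short-range dependent stationary sequence under Gaussian subordination, Probab. Theory Related Fields 104 (1996) 15–25.

J. Dedecker, F. Merlevède and E. Rio, Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb R^d$, Electron. J. Probab. 19 (2014), no. 9.

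H. Dehling and M.S. Taqqu, The empirical process of some long-range dependent sequences with an application to U-statistics, Ann. Statist. 17 (1989) 1767–1783.

R. Eldan, D. Mikulincer and A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, Ann. Probab. 48 (2020) 2494–2524.

H.-C. Ho, On central and non-central limit theorems in density estimation for sequences of long-range dependence, Stochastic Process. Appl. 63 (1996) 153–174.

H.-C. Ho and T. Hsing, On the asymptotic expansion of the empirical process of long-memory moving averages, Ann. Statist. 24 (1996) 992–1024.

J. Komlós, P. Major and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. I, Z. Wahrsch. Verw. Gebiete 32 (1975) 111–131.

M. Liero, A. Mielke and G. Savaré, Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures, Invent. Math. 211 (2018) 969–1117.

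I. Nourdin and G. Peccati, Stein's method and exact Berry–Esseen asymptotics for functionals of Gaussian fields, Ann. Probab. 37 (2009) 2231–2261.

W.B. Wu, Empirical processes of long-memory sequences, Bernoulli 9 (2003) 809–831.
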